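\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\A{\mathcal{A}}
\def\W{\mathcal{W}}
\def\cE{\mathcal{E}}
\def\KL{\mathrm{KL}}
\def\TV{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\title{Unzip: The statistical and computational price of degeneracy\\ in algorithm-agnostic inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithm-agnostic tests of variable importance such as Zipper avoid degeneracy by retaining noise of order $n^{-1/2}$, and they miss any importance of smaller order. An oracle that knows the nuisance functions detects importance of order $n^{-1}$. We determine when this loss is necessary, given only that the restricted learner has error $m^{-a}$ on $m$ observations from the true distribution. We consider a binary response whose restricted regression function lies in $[1/4,3/4]$, and alternatives aligned with a given bounded score. We present a device, Unzip, that refits the learner on synthetic labels. With unlabeled covariates, exponentially many refits and $a>1/4$, its test is asymptotically valid under no assumption on the law of the score. It has the oracle's asymptotic power once the conditional mean of a nondegenerate score is estimated consistently, at any rate. We then find the minimax detection boundary for all numbers of observations, unlabeled covariates and refits, up to constants for $a\in(0,1/2)\setminus\{1/4\}$ and up to logarithms at $a=1/4$. Finally, if one-way functions exist, there is a polynomial-time learner for which no polynomial-time test improves on the boundary $n^{-2a}$ of a single fit, even given the learner's code and the law of the conditioning covariates. Under the same assumption, the product rate of double machine learning is optimal in polynomial time for this problem, although it can be beaten with unlimited computation.
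\end{abstract}

\section{Introduction}

Suppose we want to know whether a covariate $U$ helps to predict a response $Y$ once other covariates $V$ are available, and the regression of $Y$ on $V$ is left to a black box. The appeal of \textit{algorithm-agnostic} inference \citep{williamson,dml} is that it asks little of the black box beyond a rate of convergence. \citet{zipper} developed the Zipper test in this framework and described a tradeoff between efficiency and degeneracy. This paper asks whether the loss of power belongs to their construction or to the framework itself.

\subsection{Variable importance testing with a black box}

Let $(Y,U,V)\sim P$, where $Y\in\{0,1\}$, $U\in[-1,1]$ and $V$ has law $\mu$. Write
\[
f=E(Y\mid U,V),\qquad g=E(Y\mid V),\qquad \pi=E(U\mid V),
\]
and assume throughout that $1/4\le g\le 3/4$. Under the squared loss, the importance of $U$ is $\psi=E\{(f-g)^2\}$. From $n$ independent observations we test
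\[
H_0:\psi=0\quad\text{versus}\quad H_1:\psi>0 .
\]
Here $U$ may be the covariate itself or a bounded score of all the covariates, chosen in advance or on separate data. The expected conditional covariance $\kappa=E\{U(f-g)\}$ satisfies $\kappa^2\le\psi$. For $\Lambda\ge1$, we call $P$ \textit{$\Lambda$-aligned} if $\|f-g\|_\infty\le\Lambda\kappa$, in which case $\psi\le\Lambda^2\kappa^2$. A partially linear effect $f-g=\delta(U-\pi)$ with $\delta>0$ is aligned with $\Lambda=2/E\{(U-\pi)^2\}$.

A \textit{learner} $\A$ is a possibly randomized algorithm that maps any finite sample of pairs $(V,Y)$ to a function with values in $[1/4,3/4]$. Let $\A_m$ be its output on $m$ independent pairs from $P$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For $a\in(0,1/2)$, the rate condition is
\begin{equation}\tag{$\mathrm{R}_a$}\label{rate}
E\|\A_m-g\|^2\le B^2m^{-2a}\quad\text{for all }m\ge1 .
\end{equation}
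It concerns the true distribution only. No function class is given, and $\A$ may behave arbitrarily under other distributions. When $a>1/4$, it implies the $o_P(m^{-1/4})$ rate in Condition (C3) of \citet{zipper}.

A response in $[0,1]$ can be replaced by a Bernoulli variable with mean $1/4+Y/2$. This preserves $H_0$ and gives the bounds on $g$. The rate is then required of the learner trained on these binary labels.

\subsection{The price of degeneracy}

Under $H_0$ the influence function of $\psi$ vanishes, so an estimate of $\psi$ is dominated by the errors of the learners. Zipper keeps enough sampling noise to cover these errors. For a fixed slider, its approximate power \citep[Theorem 2]{zipper} tends to the nominal level when $\psi=o(n^{-1/2})$. In contrast, an oracle that knows $g$ and $\pi$ can use
\begin{equation}\label{oracle}
\sum_i\{U_i-\pi(V_i)\}\{Y_i-g(V_i)\},
\end{equation}
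which detects aligned alternatives with $\psi$ of order $n^{-1}$. In the setting above, we show the following.

\begin{itemize}
\item (The oracle can be matched) With unlabeled covariates and a rate slightly faster than $m^{-1/4}$, exponentially many refits give an asymptotically valid test. If the score is nondegenerate and $\pi$ is estimated consistently, the test is asymptotically equivalent to the oracle (Theorem \ref{thm:oracle}).
\item (The exact cost) With $N$ values of $V$ in total and $Q$ fits, the minimax detection boundary for aligned alternatives under \eqref{rate} is $\max(n^{-1},M^{-2a})$, up to logarithms at $a=1/4$. The effective training size $M$ is an explicit function of $n$, $N$ and $Q$ (Theorem \ref{thm:minimax}).
\item (The obstruction is computational) If one-way functions exist, then for some polynomial-time learner no polynomial-time test improves on $n^{-2a}$, even when $\mu$ and the learner are known (Theorem \ref{thm:crypto}). If $\mathsf{P}=\mathsf{NP}$, the test of Theorem \ref{thm:oracle} runs in polynomial time for polynomial-time learners (Proposition \ref{prop:pnp}).
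\end{itemize}

\subsection{Existing solutions}

\citet{williamson} and \citet{dai} avoid degeneracy by evaluating the two models on disjoint data, and \citet{zipper} let the two parts overlap. The generalised covariance measure of \citet{gcm} is the plug-in version of \eqref{oracle}, and \citet{pcm} combine it with a learned score. These last two tests can detect importance of order $n^{-1}$. Their general theory needs a second regression, with the product of the two errors being $o_P(n^{-1/2})$.

\citet{bkw} and \citet{jin} prove that such first-order methods are optimal in a \textit{structure-agnostic} model. There the fitted functions are fixed and the nuisance functions range over balls around them, so the learner cannot be run again. When a function class is available, balancing weights can do better. This goes back to \citet{hw} for a known Donsker class. The closest recent results are those of \citet{gyc}, \citet{gu} and \citet{hu}, who describe a learner by a function class together with its approximation and stochastic errors. We are given an algorithm and its rate, but no class.

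Several ingredients below are borrowed. It is classical that a rate of estimation bounds metric entropy \citep{yb}. Covers have been built by running a learner on all labelings of a sample \citep{bi,hklm}; we instead draw labels from successive fits, which gives the sharp size. Our weights follow the balancing idea of \citet{hw}. Our lower bounds hide a confounder inside $V$, as do those of \citet{gcm}. Concealing the key of a pseudorandom function in a noisy code comes from \citet{dgr} and the wire-tap channel of \citet{wyner}.

\section{Our Remedy and Its Limits}

\subsection{The Unzip device}\label{sec:device}

Condition \eqref{rate} also describes what the learner would do with more labels than we have. Suppose that a function $u$ is within distance $r$ of $g$. Then $m$ labels simulated from $u$ lead to an accurate fit with probability at least $\exp\{-O(1+mr^2)\}$. Repeating the simulation often enough thus produces a fit as good as one trained on $m$ real labels. We cannot tell which fit it is, so we protect the test against all of them.

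Split the data into a pilot sample of size $n_0$ and a testing sample of size $n_1=n-n_0$. On the pilot sample, fit $u_0$ by $\A$, and choose any estimator $\hat\pi$ of $\pi$ with values in $[-1,1]$; the choice $\hat\pi=0$ is allowed. Fix a depth $J\ge0$, radii $r_0\ge\dots\ge r_J>0$, probabilities $\eta,\eta_1,\dots,\eta_J\in(0,1)$ and a bound $K\ge1$. Put $m_j=2^jn_0$ and, for $j\ge1$,
\[
G_j=\lceil 8\log(1/\eta_j)\rceil,\qquad R_j=\lceil 8\exp(44\,m_jr_{j-1}^2)\rceil .
\]

\textit{Step 1: grow a tree of fits with root $u_0$.} At level $j=1,\dots,J$, take $G_j$ fresh blocks of $m_j$ unlabeled draws from $\mu$. Independently for each block, draw $R_j$ pairwise independent seeds. A seed consists of $m_j$ independent uniform variables and the random input of $\A$. For each node $u$ at level $j-1$, each block and each of its seeds, use the seed to give the covariates $v$ of the block $\mathrm{Bernoulli}\{u(v)\}$ labels, and run $\A$. The fit is a child of $u$. Level $j$ then has $e^{H_j}$ nodes, where $H_j=\sum_{i=1}^j\log(G_iR_i)$.

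\textit{Step 2: balance the score against every edge.} Identify a function with its vector of values on the testing sample, and write $\ip{x}{y}=n_1^{-1}\sum_ix_iy_i$ and $\|x\|_n^2=\ip{x}{x}$. Let $\omega_j^2=2H_j+2\log(2^{j+1}/\eta)$. Define $\W$ as the set of $w\in[-K,K]^{n_1}$ such that
\begin{equation}\label{edge}
|\ip{w}{u'-u}|\le K\omega_jn_1^{-1/2}\|u'-u\|_n
\end{equation}
for every $j\ge1$ and every node $u'$ at level $j$, with parent $u$. This set is closed and convex and contains $0$. Let $\hat w$ be the Euclidean projection of $U-\hat\pi$ onto $\W$.

\textit{Step 3: form the statistic.} Compute
\[
\hat\kappa=\ip{\hat w}{Y-u_0},\qquad \hat\sigma^2=\ip{\hat w^2}{u_0(1-u_0)},\qquad
T_n=\frac{n_1^{1/2}\hat\kappa}{\max\{\hat\sigma,(\log n)^{-1/2}\}} .
\]
The responses of the testing sample enter only in this step.

\subsection{Null behaviors and asymptotic linearity}

Let $r(m)=m^{-1/4}/\log m$. Take $n_0=\lceil n^{1/2}\rceil$, $r_j=2r(m_j)$, $\eta=\eta_j=1/n$ and $K=2$, and let $J$ be the first index with $m_J\ge n^2$. The distribution $P=P_n$ may vary with $n$, so the result covers both uniform validity and local alternatives. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

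\begin{theorem}[Validity and oracle power]\label{thm:oracle}
Let $\alpha\in(0,1/2)$ and suppose that
\begin{equation}\label{lograte}
\lim_{m\to\infty}\sup_n P_n\{\|\A_m-g\|>r(m)\}=0 .
\end{equation}
The device uses $O(n^2\log n)$ unlabeled covariates and $\exp\{O(n/\log^2n)\}$ fits, and has the following properties.
\begin{enumerate}
\item[(a)] If $\psi=0$ for all $n$, then $\limsup_n\Pr(T_n>z_{1-\alpha})\le\alpha$, whatever the law of $U$ given $V$.
\item[(b)] Suppose that $\|\hat\pi-\pi\|=o_P(1)$ and that $\sigma^2=E\{(U-\pi)^2g(1-g)\}$ is bounded away from zero. Then
\[
T_n=\sigma^{-1}n_1^{1/2}\ip{U-\pi}{Y-g}+o_P\{1+(n\psi)^{1/2}\}.
\]
In particular, $T_n\to N(0,1)$ in distribution under $H_0$. Whenever $\psi=O(n^{-1}+\kappa^2)$,
\[
\Pr(T_n>z_{1-\alpha})=\Phi(-z_{1-\alpha}+n^{1/2}\kappa/\sigma)+o(1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Condition \eqref{lograte} asks for a logarithm more than Condition (C3) of \citet{zipper}, and only of the restricted learner. There is no product condition. If $V$ is Euclidean and the law of $(U,V)$ is fixed, a nearest neighbor estimator supplies the consistency needed in (b) \citep{stone}.
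\end{remark}

\begin{remark}\label{rmk:free}
Suppose that \eqref{lograte} holds uniformly over all laws of $V$, with the same regression function $g$. Then no unlabeled data are needed: the blocks can be resampled from the values of $V$ in the testing sample. See Section \ref{pf:oracle}.
\end{remark}

\subsection{Power analysis}

We now determine the best power available with limited resources. An \textit{$(n,N,Q)$-test} receives $n$ observations and $N-n\ge0$ unlabeled draws of $V$. It may call the learner $Q\ge1$ times, on any data sets it chooses. The Appendix gives the details.

Fix $\alpha\in(0,1/4]$ and $\Lambda\ge1$. Consider tests with the following two properties over all pairs $(P,\A)$ that satisfy \eqref{rate}. The size is at most $\alpha$ when $\psi=0$, and the power is at least $1-\alpha$ when $P$ is $\Lambda$-aligned with $\psi\ge\rho$. Let $\rho^*(n,N,Q)$ be the infimum of the $\rho$ for which such an $(n,N,Q)$-test exists.

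\begin{theorem}[Minimax detection boundary]\label{thm:minimax}
Let $V$ take values in $\{0,1\}^{\mathbb N}$. Let $a\in(0,1/2)$ and $B\ge B_0(a)$, where $B_0(a)$ is the constant of Lemma \ref{lem:learner}. Put $s=1/(1-2a)$ and
\[
M=\min\big[N,\ n^{s},\ \max\{n,(\log Q)^{s}\}\big].
\]
If $a\ne1/4$, then for all $N\ge n\ge2$ and $Q\ge1$,
\[
\rho^*(n,N,Q)\asymp\max(n^{-1},M^{-2a}),
\]
with constants depending only on $(a,B,\alpha,\Lambda)$. If $a=1/4$, the lower bound is unchanged and the upper bound holds with $n^{-1}\log^2n$ in place of $n^{-1}$. The upper bounds are attained by thresholding $\hat\kappa$, on any covariate space.
\end{theorem}

Thus $M$ acts as the size of the training sample. If $N=n$, or if $\log Q=O(n^{1-2a})$, the boundary is $n^{-2a}$ and a single fit attains it. No use of cross-fitting, overlapping splits or resampling with polynomially many fits improves its order. Now let $a$ decrease to $1/4$. With such resources, no test that is uniformly valid under each rate faster than $m^{-1/4}$ has a detection boundary $n^{-\gamma}$ with $\gamma>1/2$. In this sense the exponent of Zipper is optimal.

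At the other end, for $a>1/4$ the oracle boundary $n^{-1}$ is attainable if and only if
\[
N\gtrsim n^{1/(2a)}\quad\text{and}\quad\log Q\gtrsim n^{1/(2a)-1}.
\]
Under \eqref{rate} alone, neither resource can replace the other.

\begin{remark}\label{rmk:full}
The lower bounds apply also to omnibus tests, which must detect aligned alternatives among others. They remain true if the test is supplied with a learner of $f$ that has the same rate, with calls to both learners counted in $Q$. See Section \ref{pf:lower}.
\end{remark}

\subsection{Efficiency-and-computation tradeoff}

The bound on the number of fits treats the learner as opaque. One might hope that reading its code would allow a shortcut. The next theorem rules this out in general, under the standard cryptographic assumption that one-way functions exist. It also allows a second learner, for $\pi$, with rate exponent $b$. The case $b=0$ means that nothing is assumed about $\pi$.

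\begin{theorem}[Polynomial-time barrier]\label{thm:crypto}
Assume that there are one-way functions secure against polynomial-size circuits. Fix rational numbers $a\in(0,1/2)$ and $b\in[0,1/2)$. There exist polynomial-time learners $\A$ and $\A'$, not depending on $n$, and for all large $n$ finite families $\mathcal P_{0,n}$ and $\mathcal P_{1,n}$ of distributions, with the following properties.
\begin{enumerate}
\item[(a)] In both families, $V$ is uniform on $\{0,1\}^{\mathbb N}$, $U\in\{-1,1\}$, and $\A$ satisfies \eqref{rate} with constant $B_0(a)$. If $b>0$, then $\A'$ satisfies $(\mathrm R_b)$ with constant $B_0(b)$ for the response $(U+1)/2$.
\item[(b)] In $\mathcal P_{0,n}$, $Y$ and $U$ are independent given $V$. The members of $\mathcal P_{1,n}$ are $2$-aligned, with $\kappa\asymp n^{-(a+b)}$ and $\psi\asymp n^{-2(a+b)}$.
\item[(c)] Every sequence of tests $\varphi_n$ on $n$ observations, computed by randomized circuits of polynomial size, satisfies
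\[
\min_{P\in\mathcal P_{1,n}}E_P\varphi_n\le\max_{P\in\mathcal P_{0,n}}E_P\varphi_n+o(1).
\]
\end{enumerate}
\end{theorem}

The tests in (c) include all polynomial-time tests. They may be designed for these particular learners, rerun them, and generate unlabeled covariates.

\begin{remark}
The split-sample average of $(U-\hat\pi)(Y-u_0)$ has conditional bias at most $\|\hat\pi-\pi\|\,\|u_0-g\|$. It therefore estimates $\kappa$ with error $O_P(n^{-1/2}+n^{-(a+b)})$, the rate of double machine learning \citep{dml}. Under the assumption of Theorem \ref{thm:crypto}, no polynomial-time estimator improves the second term. Yet if $a>1/4$ and $a+b<1/2$, Theorem \ref{thm:minimax} gives a valid test that detects aligned alternatives with $\kappa$ of order $n^{-1/2}$, for the same learners and the same $\mu$. For algorithms that can be rerun, the product condition is then a computational barrier and not a statistical one.
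\end{remark}

Some unproved assumption is needed in Theorem \ref{thm:crypto}, unless one can separate $\mathsf P$ from $\mathsf{NP}$.

\begin{proposition}\label{prop:pnp}
Suppose that $\mathsf P=\mathsf{NP}$, that $U$ has polynomially many bits, and that $\A$ and the estimator of $\pi$ run in polynomial time. Then, under its assumptions and given its unlabeled covariates, conclusions (a) and (b) of Theorem \ref{thm:oracle} hold for a statistic computable in randomized polynomial time.
\end{proposition}

\section{Concluding remarks}

A rate of convergence carries more information than the error of one fit. Together with the algorithm, it confines the regression function to a small class, which Unzip lists. In our setting this is enough to remove the price of degeneracy, but the listing requires exponentially many fits in the worst case. The device is therefore a theoretical benchmark, and we report no experiments. For practice, the lower bounds say that an improvement on the exponent of Zipper must use something beyond the rates of the two predictors. Examples are a second regression, or a class over which one can optimize.

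Three questions remain open. We have not closed the logarithmic gap at $a=1/4$. Our upper bounds concern a given score and do not account for the cost of finding it. Finally, our analysis is limited to the squared loss, and criteria such as accuracy may behave differently.

\appendix
\section*{Appendix}

\textit{Access to the learner.} An $(n,N,Q)$-test may be randomized and may depend on $(a,B,\alpha,\Lambda)$, but not on $P$ or $\A$. Its calls are adaptive. Each call submits an arbitrary finite data set and receives the entire fitted function, and the test may supply the learner's random input. All other computation is free.

\textit{Computation.} A polynomial-time learner runs in time polynomial in the sample size and reads a prefix of each $V_i\in\{0,1\}^{\mathbb N}$. It outputs a circuit that maps a prefix of $v$ to a dyadic rational.

Besides standard probability inequalities, we use the following results.
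\begin{enumerate}
\item[(F1)] (Hold-out selection; \citealp[Theorem 7.1]{gkkw}.) Let the response and $L$ candidate functions take values in $[0,1]$. Select the candidate with least squared error on $m$ observations that are independent of the candidates. Its expected squared $L^2$ distance to the regression function is at most twice that of the closest candidate, plus $C(1+\log L)/m$ for a universal $C$.
\item[(F2)] (Pseudorandom functions; \citealp{hill,ggm}.) If one-way functions secure against polynomial-size circuits exist, there are functions $F_z:\{0,1\}^q\to\{-1,1\}$, for $z\in\{-1,1\}^q$ and $q\ge1$, with two properties. First, $F_z(x)$ is computable in polynomial time from $(z,x)$. Second, polynomial-size oracle circuits distinguish $F_z$, with $z$ uniform, from a uniformly random function with advantage $o(1)$ as $q\to\infty$.
\item[(F3)] (Gilbert--Varshamov.) The cube $\{-1,1\}^k$ contains at least $e^{k/8}$ points with pairwise Hamming distances at least $k/4$.
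\item[(F4)] (Bretagnolle--Huber.) Any two laws satisfy $\TV\le1-e^{-\KL}/2$.
\end{enumerate}
We also use that the Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le(16/3)(x-y)^2$ for $y\in[1/4,3/4]$.

\newpage
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs}

\subsection{Two properties of the device}

Let $\cE$ be the event that the tree contains a path $u_0,u_1,\dots,u_J$ with $\|u_j-g\|\le r_j$ for every $j$. This event does not depend on the testing sample.

\begin{lemma}\label{lem:tree}
If $\Pr(\|\A_{m_j}-g\|\le r_j)\ge3/4$ for $j=1,\dots,J$, then
\[
\Pr(\cE)\ge\Pr(\|u_0-g\|\le r_0)-\sum_{j=1}^J\eta_j .
\]
\end{lemma}

\begin{proof}
Condition on the tree up to level $j-1$, and fix a node $u$ at that level with $\|u-g\|\le r_{j-1}$. Call a fit successful if it is within $r_j$ of $g$. For a block $v=(v_1,\dots,v_{m_j})$, let $p_g(v)$ and $p_u(v)$ be the probabilities of success when the labels are drawn from $g$ and from $u$. Let $\KL(v)=\sum_i\mathrm{kl}\{g(v_i),u(v_i)\}$ and $D=22m_jr_{j-1}^2$.

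Since $Ep_g\ge3/4$ and $E\,\KL\le(16/3)m_jr_{j-1}^2$, Markov's inequality gives $\Pr(p_g<1/2)\le1/2$ and $\Pr(\KL>D)\le1/4$. So with probability at least $1/4$, a block has $p_g\ge1/2$ and $\KL\le D$. For such a block, the data processing inequality gives
\[
D\ge\mathrm{kl}(p_g,p_u)\ge p_g\log(1/p_u)-\log2,
\]
and hence $p_u\ge e^{-2D}/4$. By pairwise independence and Chebyshev's inequality, all $R_j$ seeds fail with probability at most $1/(R_jp_u)\le1/2$.

Each block therefore yields a successful child with probability at least $1/8$, independently of the other blocks. The probability that $u$ has no successful child is at most $e^{-G_j/8}\le\eta_j$. Follow the first successful child at each level.
\end{proof}

Put $\Gamma=2\sum_{j=1}^J\omega_jr_{j-1}$ and $\beta=K(n_1^{-1/2}\Gamma+r_J)$.

\begin{lemma}\label{lem:weights}
Conditionally on the pilot sample and the tree, the following hold.
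\begin{enumerate}
\item[(a)] On $\cE$, $E\sup_{w\in\W}|\ip{w}{g-u_0}|\le\beta$.
\item[(b)] If $\zeta=\zeta(U,V)$ satisfies $|\zeta|\le K$ and $E(\zeta\mid V)=0$, then $\Pr(\zeta\in\W)\ge1-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Telescope along the path given by $\cE$. By \eqref{edge} and $\|w\|_n\le K$,
\[
\sup_{w\in\W}|\ip{w}{g-u_0}|\le Kn_1^{-1/2}\sum_{j=1}^J\omega_j\|u_j-u_{j-1}\|_n+K\|g-u_J\|_n .
\]
Now use $E\|h\|_n\le\|h\|$ for a fixed function $h$, and $\|u_j-u_{j-1}\|\le2r_{j-1}$.

(b) Condition also on the $V_i$ of the testing sample. Then $\W$ is fixed, and the $\zeta_i$ are independent and centered. By Hoeffding's inequality, a given constraint at level $j$ fails with probability at most $2e^{-\omega_j^2/2}=\eta2^{-j}e^{-H_j}$. Sum over the nodes and levels.
\end{proof}

Both upper bounds use the decomposition
\begin{equation}\label{decomp}
\hat\kappa=\ip{\hat w}{Y-f}+\ip{\hat w}{f-g}+\ip{\hat w}{g-u_0}.
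\end{equation}
Let $\mathcal G$ be generated by the pilot sample, the tree and the testing covariates $(U_i,V_i)$. Given $\mathcal G$, the vector $\hat w$ is fixed, and the variables $Y_i-f(U_i,V_i)$ are independent and centered, with variance at most $1/4$.

\subsection{Proof of Theorem \ref{thm:oracle}}\label{pf:oracle}

We have $n^{1/2}\le m_j\le2n^2$, so $J=O(\log n)$ and $\log m_j\asymp\log n$. Hence, uniformly in $j$,
\[
H_j=O(m_j^{1/2}/\log^2n),\qquad \omega_jr_{j-1}=O(1/\log^2n).
\]
This gives the stated number of fits, and the number of unlabeled covariates is $\sum_jG_jm_j=O(n^2\log n)$. Moreover, $\Gamma$ and $n^{1/2}r_J$ are both $O(1/\log n)$. By \eqref{lograte} and Lemma \ref{lem:tree}, $\Pr(\cE)\to1$. Lemma \ref{lem:weights}(a) then gives
\begin{equation}\label{bias}
n_1^{1/2}\ip{\hat w}{g-u_0}=O_P(1/\log n).
\end{equation}
Let $v^2=\ip{\hat w^2}{g(1-g)}$. Since $|\hat w_i|\le2$,
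\begin{equation}\label{var}
|\hat\sigma^2-v^2|\le2\|u_0-g\|_n=O_P(n^{-1/8}).
\end{equation}

(a) Put $c_n=(\log n)^{-1/2}$ and $Z=n_1^{1/2}\ip{\hat w}{Y-g}$. Under $H_0$ we have $f=g$, so given $\mathcal G$ the variable $Z$ is centered with variance $v^2$. By \eqref{decomp}--\eqref{var},
\[
T_n=Z/\max(v,c_n)+o_P(1).
\]
Fix $x>0$. If $v\ge c_n^2$, the Berry--Esseen theorem bounds $\Pr\{Z>x\max(v,c_n)\mid\mathcal G\}$ by $1-\Phi(x)+O(n^{-1/2}c_n^{-2})$. If $v<c_n^2$, Chebyshev's inequality bounds it by $c_n^2/x^2$. Let $n\to\infty$ and then $x\uparrow z_{1-\alpha}$.

(b) Let $\xi=U-\pi$. By Lemma \ref{lem:weights}(b), $\xi\in\W$ with probability tending to one. On this event, since projections are nonexpansive,
\[
\|\hat w-\xi\|_n\le\|\hat\pi-\pi\|_n=o_P(1).
\]
By \eqref{decomp},
\[
\hat\kappa-\ip{\xi}{Y-g}=\ip{\hat w-\xi}{Y-f}+\ip{\hat w-\xi}{f-g}+\ip{\hat w}{g-u_0}.
\]
The first term is centered given $\mathcal G$, with variance at most $\|\hat w-\xi\|_n^2/(4n_1)$, so it is $o_P(n^{-1/2})$. The second is $o_P(\psi^{1/2})$ by the Cauchy--Schwarz inequality. The third is covered by \eqref{bias}. Also $\hat\sigma^2=\sigma^2+o_P(1)$, by \eqref{var} and the law of large numbers. Since $\xi(Y-g)$ is bounded with mean $\kappa$, and $\kappa^2\le\psi$, the expansion follows.

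For the power formula, pass to subsequences. If $n^{1/2}\kappa$ is bounded, then $\psi=O(n^{-1})$, the variance of $\xi(Y-g)$ is $\sigma^2+o(1)$, and Lyapunov's theorem applies. If $n^{1/2}\kappa\to\pm\infty$, then $T_n=\{1+o_P(1)\}n^{1/2}\kappa/\sigma$. The formula holds in both cases. \qed

\medskip
\textit{Verification of Remark \ref{rmk:free}.} With probability tending to one, $\|u_0-g\|\le r(n_0)$. Since $n_1r(n_0)^2\to\infty$, Chebyshev's inequality then gives $\|u_0-g\|_n\le r_0$ with probability tending to one. Apply Lemma \ref{lem:tree} with the empirical law of the testing $V_i$ in place of $\mu$. The resulting path satisfies $\|u_j-g\|_n\le r_j$, so the bound of Lemma \ref{lem:weights}(a) holds without the expectation. The tree depends on the testing sample only through the $V_i$. The proof of Lemma \ref{lem:weights}(b) and the rest of the argument are therefore unchanged.

\subsection{Proof of the upper bound in Theorem \ref{thm:minimax}}

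Constants here depend only on $(a,B,\alpha,\Lambda)$. Since $\psi\le1$, we may assume that $n$ is large. Take $n_0=\lfloor n/2\rfloor$, $\hat\pi=0$, $K=\Lambda$ and $\eta=\alpha/5$, and put
\[
r_j=B\eta^{-1/2}m_j^{-a},\qquad \eta_j=\eta\,2^{-\min(j,J-j)}/3 .
\]
Then $\sum_j\eta_j\le\eta$. By \eqref{rate}, Markov's inequality and Lemma \ref{lem:tree}, $\Pr(\cE)\ge1-2\eta$.

\textit{Resources.} We have $G_j\lesssim1+\min(j,J-j)$. Summing geometric series gives $H_j\lesssim m_j^{1-2a}$ and $\omega_j^2\lesssim m_j^{1-2a}$. So for some constant $C$, the tree uses at most $Cm_J$ unlabeled covariates and $\exp(Cm_J^{1-2a})$ fits.

Choose $c\le1/4$ with $Cc\le1/2$ and $Cc^{1-2a}\le1$. Let $J$ be the largest integer $J\ge1$ with $m_J\le cM$, or let $J=0$ if there is none. If $J\ge1$, then $M\ge2n$. It follows that $N-n\ge M/2$ and $\log Q\ge M^{1-2a}$, so both budgets are met. If $J=0$, we use one fit and no unlabeled data. In both cases $m_J\asymp M$.

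\textit{Size.} Reject when $\hat\kappa>t$, where $t=(Kn_1^{-1/2}+\beta)/\eta$. The first term in \eqref{decomp} has expected absolute value at most $Kn_1^{-1/2}$. By Lemma \ref{lem:weights}(a) and Markov's inequality,
\begin{equation}\label{dev}
\Pr\{|\hat\kappa-\ip{\hat w}{f-g}|>t\}\le3\eta .
\end{equation}
Under $H_0$ we have $f=g$, so the size is at most $\alpha$.

\textit{Power.} Let $P$ be $\Lambda$-aligned with $\kappa>0$, and put $\zeta=(f-g)/\kappa$. Then $|\zeta|\le K$, $E(\zeta\mid V)=0$ and $E(U\zeta)=1$. By Lemma \ref{lem:weights}(b) and Chebyshev's inequality, for large $n$ we have $\zeta\in\W$ and $\ip{U}{\zeta}\ge3/4$ with probability at least $1-2\eta$. On this event, the variational inequality for the projection gives
\[
\ip{U-\hat w}{\zeta}\le\ip{U-\hat w}{\hat w}\le\|U\|_n^2/4\le1/4 .
\]
Hence $\ip{\hat w}{f-g}=\kappa\ip{\hat w}{\zeta}\ge\kappa/2$. By \eqref{dev}, the power is at least $1-5\eta$ when $\kappa>4t$. As $\psi\le\Lambda^2\kappa^2$, we obtain $\rho^*\le16\Lambda^2t^2$.

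\textit{The order of $t$.} We have $t\lesssim n^{-1/2}(1+\Gamma)+M^{-a}$ and $\Gamma\lesssim\sum_{j=1}^Jm_j^{1/2-2a}$. If $a>1/4$, then $\Gamma\lesssim1$. If $a=1/4$, then $M\le n^2$ and $\Gamma\lesssim\log n$. If $a<1/4$, then $M^{1-2a}\le n$ gives $\Gamma\lesssim M^{1/2-2a}\le n^{1/2}M^{-a}$. These are the claimed bounds. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:minimax}}\label{pf:lower}

Let $\delta\in(0,1/8]$, let $h(V)\in[-1,1]$, and let $\lambda(V)\in\{-1,1\}$. Define a null distribution $P[h,\lambda]$ under which $U\in\{-1,1\}$ and $Y$ are independent given $V$, with
\[
E(U\mid V)=\lambda/2,\qquad g=1/2+\delta(h+\lambda).
\]
Define $\bar P[h]$ by taking $V$ uniform and replacing $\lambda(V)$ with a fresh unobserved fair sign for each observation. Under $\bar P[h]$, $U$ is a fair sign independent of $V$, and
\[
g=1/2+\delta h,\qquad f=g+\delta U/2,\qquad \kappa=\delta/2,\qquad\psi=\delta^2/4 .
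\]
Thus $\bar P[h]$ is $1$-aligned. Suppose that \eqref{rate} holds throughout a family of nulls and a family of such alternatives. If the average rejection probabilities of every test under the two families differ by less than $1/2$, then $\rho^*\ge\delta^2/4$, because $\alpha\le1/4$.

All our learners are deterministic and have the following form. Given $m$ observations, use the first $m'=\lfloor m/2\rfloor$ to form a list of at most $4m$ functions with values in $[1/4,3/4]$, including the constant $1/2$. Return the member with least squared error on the remaining observations. Note that $m'\ge m/3$ for $m\ge2$.

\begin{lemma}\label{lem:learner}
Suppose that $\|g-1/2\|_\infty\le2\delta$ and $\delta\le m_*^{-a}$. Suppose also that for all $m\ge m_*$, the list misses $g$ with probability at most $e^{-m/m_*}$. Then \eqref{rate} holds with a constant $B_0(a)$ depending only on $a$.
\end{lemma}

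\begin{proof}
By (F1), the risk is at most $8\delta^2\Pr(\text{the list misses }g)+2C\log(4em)/m$. The second term is $O(m^{-2a})$ because $a<1/2$. For $m<m_*$ we have $\delta^2\le m^{-2a}$. For $m\ge m_*$, the inequality $e^{-x}\le x^{-2a}$ gives $\delta^2e^{-m/m_*}\le m^{-2a}$.
\end{proof}

We prove four bounds, whose maximum is of order $\max(n^{-1},M^{-2a})$. The named components of $V$ below are read from disjoint sets of its bits. Bits are independent and uniform unless stated otherwise.

\medskip
\textit{(i) The bound $n^{-1}$.} Let $P_\emptyset$ make $V$, $U$ and $Y$ independent and uniform. Compare it with $\bar P[0]$, using the constant learner $1/2$. The divergence between the samples is at most $n\delta^2$. Take $\delta=n^{-1/2}/8$ and apply Pinsker's inequality.

\medskip
\textit{(ii) The bound $N^{-2a}$.} Let $d=2N+2$. Read a bit $v_0$ and two vectors $x,x'\in\mathbb F_2^d$ from $V$. For $\theta\in\mathbb F_2^d$, the null is $P[0,\lambda_\theta]$ with $\lambda_\theta=(-1)^{\theta\cdot x'}$, and its covariate law is modified by setting $v_0=\theta\cdot x$. The alternative is $\bar P[0]$.

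The $2N$ observed vectors $x_i,x_i'$ are linearly independent with probability at least $1-2^{2N-d}=3/4$. In that case, for uniform $\theta$, their inner products with $\theta$ are independent fair bits. So the null mixture and the alternative are within total variation distance $1/4$.

The learner solves the equations $v_{0,i}=\hat\theta\cdot x_i$ for $i\le m'$, taking $\hat\theta=0$ if there is no unique solution. It lists $1/2$ and $1/2+\delta\lambda_{\hat\theta}$. Under the alternative, $g$ is always listed. Under a null, it is missed with probability at most $2^{d-m'}$. For $m\ge m_*=4d+4$, this is at most $2^{-m/4}\le e^{-m/m_*}$. Lemma \ref{lem:learner} applies with $\delta=m_*^{-a}/8$. The learner is the same in all cases, so calls to it cannot increase the total variation distance.

\medskip
\textit{(iii) The bound $n^{-2as}$.} Let $d=n+2$, and read $x\in\mathbb F_2^d$ from a uniform $V$. Compare the nulls $P[0,\lambda_\theta]$, where $\lambda_\theta=(-1)^{\theta\cdot x}$, with $\bar P[0]$. Unlabeled covariates carry no information. As in (ii), the total variation distance is at most $2^{n-d}=1/4$.

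The learner chooses $\hat\theta$ to maximize $\sum_{i\le m'}(Y_i-1/2)\lambda_{\hat\theta}(V_i)$, and lists $1/2$ and $1/2+\delta\lambda_{\hat\theta}$. Under the null $\theta$ and for $\theta'\neq\theta$, the variable $(Y-1/2)(\lambda_\theta-\lambda_{\theta'})$ lies in $[-1,1]$ and has mean $\delta$. By Hoeffding's inequality, $\Pr(\hat\theta\ne\theta)\le2^de^{-m\delta^2/6}$. This is at most $e^{-m/m_*}$ for $m\ge m_*=12d/\delta^2$. The requirement $\delta\le m_*^{-a}$ is equivalent to $\delta\le(12d)^{-as}$, so we may take $\delta=(12d)^{-as}/8$.

\medskip
\textit{(iv) The bound $\max\{n,(\log Q)^s\}^{-2a}$.} Let $k$ be the smallest power of two that is at least $\max\{n^{1-2a},22(\log Q+5)\}$. Let $\delta=(48k)^{-as}/8$, so that $\delta^2$ has the required order. Choose $d$ with $n^22^{-d}\le1/16$. From a uniform $V$, read an index $I\in\{1,\dots,k\}$, a sign $\epsilon$ and a string $x\in\{0,1\}^d$.

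Let $\Theta$ be the set given by (F3). For each $\theta\in\Theta$, draw an independent uniformly random table $F_\theta:\{0,1\}^d\to\{-1,1\}$, and put
\[
h_\theta(V)=\theta_I,\qquad\lambda_\theta(V)=\epsilon F_\theta(x).
\]
We compare $P[h_\theta,\lambda_\theta]$ with $\bar P[h_\theta]$. The learner chooses $\hat\theta\in\Theta$ to maximize $\sum_{i\le m'}(Y_i-1/2)h_{\hat\theta}(V_i)$, with a fixed rule for ties. It lists
\[
1/2,\qquad 1/2+\delta h_{\hat\theta},\qquad 1/2+\delta(h_{\hat\theta}+\lambda_{\hat\theta}).
\]
Because of the sign $\epsilon$, $\lambda_\theta$ is orthogonal to all functions of $I$. So under both distributions, $(Y-1/2)(h_\theta-h_{\theta'})$ has mean at least $\delta/2$ for $\theta'\ne\theta$. Hoeffding's inequality gives $\Pr(\hat\theta\ne\theta)\le2^ke^{-m\delta^2/24}$. Lemma \ref{lem:learner} applies with $m_*=48k/\delta^2$, for every realization of the tables.

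Draw $\theta$ uniformly and consider three experiments, in each of which the test calls the learner just defined. In the first, the data follow $P[h_\theta,\lambda_\theta]$. In the second, the data are generated in the same way, but with an independent copy of $F_\theta$. In the third, they follow $\bar P[h_\theta]$. Let $\mathcal B$ be the event that some call made by the test produces $\hat\theta=\theta$.

A call computes $\hat\theta$ without the tables and then reads only $F_{\hat\theta}$. The first two experiments can therefore be coupled so that they agree unless $\mathcal B$ occurs in the second. The last two can be coupled to agree unless two labeled observations have the same $x$. So the rejection probabilities in the first and third differ by at most $\Pr_3(\mathcal B)+2n^22^{-d}$, where $\Pr_3$ refers to the third experiment.

If the data instead followed $P_\emptyset$, the at most $Q$ decoded words would be independent of $\theta$. Then $\mathcal B$ would have probability at most $Qe^{-k/8}$. The likelihood ratio of a sample from $\bar P[h_\theta]$ to one from $P_\emptyset$ has second moment $(1+5\delta^2)^n$ under $P_\emptyset$. Since $n\le k^s$, we have $n\delta^2\le k/64$. By the Cauchy--Schwarz inequality,
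\[
{\Pr}_3(\mathcal B)\le(Qe^{-k/8}e^{5k/64})^{1/2}\le e^{-5/2}<1/8 .
\]
The two rejection probabilities thus differ by less than $1/4$. \qed

\medskip
\textit{Verification of Remark \ref{rmk:full}.} To obtain a learner of $f$, add the function $1/2+\delta h_{\hat\theta}+\delta U/2$ to the list, with $h_{\hat\theta}=0$ in (i)--(iii). Lemma \ref{lem:learner} applies with $f$ in place of $g$. In (iv), this learner also reads only the table $F_{\hat\theta}$, so the argument is unchanged.

\subsection{Proof of Theorem \ref{thm:crypto}}

\textit{Construction.} Let $\nu=2^\ell$ satisfy $\nu/2<n\le\nu$, and assume that $\nu$ is large. Put
\[
C_1=500/(1-2a),\qquad m_*=12C_1\nu .
\]
Let $\delta$ be the largest power of two not exceeding $m_*^{-a}/8$, and let $k$ be the smallest power of two that is at least $C_1\nu\delta^2/\ell$. Then $\delta\asymp n^{-a}$ and $k\asymp\nu^{1-2a}/\ell$. If $b>0$, define $\delta'$ and $k'$ in the same way from $b$. Let $q$ be the largest power of two not exceeding $\nu^{\{1-2\max(a,b)\}/4}$. Divide the bins $\{1,\dots,k\}$ into $q$ groups of size $L=k/q$. For large $\nu$, we have $L\ge\nu^{(1-2a)/2}$. If $b>0$, divide $\{1,\dots,k'\}$ into $q$ equal groups as well.

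From disjoint bits of a uniform $V$, read a sign $\epsilon$, a string $x\in\{0,1\}^q$ and a bin $I\le k$, and also a bin $I'\le k'$ if $b>0$. For $\theta\in\{-1,1\}^k$, let $z(\theta)\in\{-1,1\}^q$ list the products of its coordinates over the $q$ groups. Define $z(\theta')$ likewise for $\theta'\in\{-1,1\}^{k'}$.

The family $\mathcal P_{0,n}$ is indexed by pairs $(\theta,\theta')$ with a common key $z=z(\theta)=z(\theta')$. With $F_z$ from (F2), put $\lambda=\epsilon F_z(x)$. Let $Y$ and $U$ be independent given $V$, with
\[
\Pr(Y=1\mid V)=1/2+\delta(\theta_I+\lambda),\qquad
\Pr(U=1\mid V)=1/2+\delta'(\theta'_{I'}+\lambda).
\]
If $b=0$, omit $\theta'$ everywhere and set $\delta'=1/4$. In $\mathcal P_{1,n}$, the vectors $\theta$ and $\theta'$ are unconstrained, and $\lambda$ is a fresh unobserved fair sign for each observation.

Under $\mathcal P_{1,n}$ we have $\kappa=2\delta\delta'$. Both values of $U$ have conditional probability at least $3/8$, so
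\[
|f-g|=\delta\,|E(\lambda\mid U,V)|\le(8/3)\delta\delta'\le2\kappa .
\]
This proves (b).

\medskip
\textit{The learners.} Given $m$ observations, $\A$ does the following for every power of two $\nu\le m$ that is large enough for the construction. For each bin $c$, it estimates $\theta_c$ by the sign of $\sum_{i\le m'}(Y_i-1/2)1(I_i=c)$. It then lists the two functions
\[
1/2+\delta\hat\theta_I,\qquad 1/2+\delta\{\hat\theta_I+\epsilon F_{z(\hat\theta)}(x)\}.
\]
Finally it adds the constant $1/2$ and selects on the remaining observations. The list has at most $1+2\log_2m$ members, and the learner runs in polynomial time.

Consider the true value of $\nu$. In both families, $(Y-1/2)1(I=c)$ has mean $\delta\theta_c/k$ and second moment $1/(4k)$. We also have $k\le\min(\nu,2C_1\nu\delta^2/\ell)$. For $m\ge m_*$, Bernstein's inequality therefore gives
\[
\Pr(\hat\theta\ne\theta)\le k\exp\{-m\delta^2/(3k)\}\le\exp(\ell-2\ell m/m_*)\le e^{-m/m_*}.
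\]
When $\hat\theta=\theta$, the list contains $g$. So Lemma \ref{lem:learner} gives \eqref{rate}. If $b>0$, the same construction for the response $(U+1)/2$ gives $\A'$. This proves (a).

\medskip
\textit{The key is hidden.} Consider the mixture over $\mathcal P_{0,n}$ in which $z$ is uniform and, given $z$, the vectors $\theta$ and $\theta'$ are independent and uniform subject to their constraints. We show that dropping the constraint on $\theta$, while keeping $\lambda=\epsilon F_z(x)$, changes the law of the sample by $o(1)$ in total variation.

Condition on $z$, $\theta'$ and all the $(U_i,V_i)$. Let $\Pi_c^{+}$ and $\Pi_c^{-}$ be the laws of the responses in bin $c$ when $\theta_c=1$ and $\theta_c=-1$. In group $j$, the constrained law of the coordinates of $\theta$ has density $1+z_j\prod_c\theta_c$ with respect to the uniform law. Hence the constrained and unconstrained laws of the responses in that group differ by the signed measure
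\[
z_j\bigotimes_c(\Pi_c^+-\Pi_c^-)/2 .
\]
Their total variation distance is thus at most $\prod_c\TV(\Pi_c^+,\Pi_c^-)$.

By the Chernoff bound, a group contains at most $2\nu/q$ observations, except with probability $e^{-\nu/(3q)}$. In that case at least $L/2$ of its bins contain at most $4\nu/k$ observations. For each such bin,
\[
\KL(\Pi_c^+,\Pi_c^-)\le\frac{4\nu}{k}\cdot\frac{16}{3}\cdot4\delta^2\le\frac{86\ell}{C_1}\le\frac{1-2a}{4}\log\nu .
\]
By (F4), the product over the group is at most
\[
\{1-\nu^{-(1-2a)/4}/2\}^{L/2}\le\exp\{-\nu^{(1-2a)/4}/4\}.
\]
The groups are conditionally independent, so the total change is at most
\[
q\big[e^{-\nu/(3q)}+\exp\{-\nu^{(1-2a)/4}/4\}\big]=o(1).
\]
If $b>0$, we then drop the constraint on $\theta'$ by the same argument, with $Y$ and $U$ exchanged.

\medskip
\textit{Conclusion.} Now $z$ is independent of $(\theta,\theta')$, and it affects the sample only through the values $F_z(x_i)$. A circuit with oracle access to $F_z$ can generate the sample exactly, as all probabilities are dyadic, and can then run $\varphi_n$. Its size is polynomial in $n$, and hence in $q$. Apply (F2), choosing for each $q$ the worst of the finitely many corresponding $n$. Replacing $F_z$ by a uniformly random function then changes the rejection probability by $o(1)$.

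The strings $x_i$ are distinct except with probability at most $n^22^{-q}=o(1)$. When they are distinct, the values $\lambda(V_i)$ are independent fair signs. This is the uniform mixture over $\mathcal P_{1,n}$. The average rejection probabilities over the two families therefore differ by $o(1)$, which proves (c). \qed

\subsection{Proof of Proposition \ref{prop:pnp}}

The proof of Theorem \ref{thm:oracle} remains valid if $G_j$, $\log_2R_j$ and $\omega_j^2$ are replaced, in this order, by integer upper bounds of the same order of magnitude. These are all polynomial in $n$. The fitted values are dyadic, so a seed can be taken to be a bit string of polynomial length.

For each block, draw a uniform binary matrix $D$ and a uniform binary vector $y$. Use the seeds $Di+y$ over $\mathbb F_2$, for $i\in\mathbb F_2^{\log_2R_j}$. They are uniform and pairwise independent. The whole tree now has a description of polynomial length. A node is named by at most $J$ pairs of block and seed indices, and its circuit is computed by at most $J$ runs of $\A$. After squaring \eqref{edge}, membership of a rational vector in $\W$ is therefore a problem in $\mathsf{coNP}$.

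Replace $\hat w$ by the lexicographically first minimizer of $\|U-\hat\pi-w\|_n$ over $\W\cap(n^{-2}\mathbb Z)^{n_1}$. If $\mathsf P=\mathsf{NP}$, membership in this set is decidable in polynomial time, and so the minimizer can also be found in polynomial time.

The set $\W$ is convex and contains $[-1/n,1/n]^{n_1}$. Hence, if $\xi=U-\pi$ lies in $\W$, rounding $(1-1/n)\xi$ to the grid gives a point of $\W$ within distance $3/n$ of $\xi$. It follows that
\[
\|\hat w-\xi\|_n\le2\|\hat\pi-\pi\|_n+3/n .
\]
The proof of Theorem \ref{thm:oracle} used only that $\hat w$ is $\mathcal G$-measurable and lies in $\W$, and, in part (b), that $\|\hat w-\xi\|_n=o_P(1)$. These properties still hold. Computing $T_n$ to within $1/n$ completes the proof. \qed

\end{document}
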